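\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of regret-optimality\\ for mixtures of pre-trained kernel regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regressors that share a feature map can be mixed and fine-tuned to solve a new task. Yang, Kratsios, Krach, Grasselli and Lucchi used dynamic programming to show that exactly one fine-tuning trajectory minimizes their regret functional, and that a Riccati system generates it. We give a short proof of this theorem. Multiplying the update rule once by a matrix and once by a scalar gives two linear identities, which together say that the gradient of the regret vanishes. Strict convexity then finishes the argument. It needs no value function, Lagrange multiplier or completion of squares, and it covers every choice of nonnegative penalty weights that are not both zero. The same gradient formula shows that the optimal trajectory lies on a line segment, whose endpoint is found by a single ridge regression.
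\end{abstract}

\section{Introduction}
\label{s:intro}

Consider a transfer learning problem with a focal dataset $\mathcal{D}_1$ and auxiliary datasets $\mathcal{D}_2,\dots,\mathcal{D}_N$, where $\mathcal{D}_i=\{(x^i_j,y^i_j)\}_{j=1}^{|\mathcal{D}_i|}\subset\R^d\times\R$. A feature map $\phi:\R^d\to\R^p$ is fixed, and a model $f_\theta(x)=\phi(x)^\top\theta$ has been fitted to each dataset. We stack the resulting parameters $\theta^\star_1,\dots,\theta^\star_N$ into a vector $\Theta^\star\in\R^{Np}$. Given weights $w\in[0,1]^N$ that sum to one, the fit of a parameter $\theta\in\R^p$ is measured by
\[
E(\theta)\eqdef\sum_{i=1}^N w_i\sum_{j=1}^{|\mathcal{D}_i|}\big(f_\theta(x^i_j)-y^i_j\big)^2 .
\]
The same weights mix the $N$ models. With $W\eqdef[w_1I_p,\dots,w_NI_p]\in\R^{p\times Np}$, a stacked vector $\Theta$ defines the mixture $W\Theta=\sum_i w_i\theta_i$.

Following \citet{yang}, a fine-tuning algorithm with $T\ge1$ steps is a path $\Theta^{0\cdots T}=(\Theta(t))_{t=0}^T$ in $\R^{Np}$ with $\Theta(0)=\Theta^\star$. Its increments are $\Delta\Theta(t)\eqdef\Theta(t+1)-\Theta(t)$, and its \emph{regret} is
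\begin{equation}
\label{eq:regret}
\mathcal{R}(\Theta^{0\cdots T})\eqdef
\underbrace{E(W\Theta(T))-l^\star}_{\text{Excess Terminal Loss}}
+\sum_{t=0}^{T-1}\Big(
\underbrace{\lambda\|\Theta(t+1)-\Theta^\star\|^2}_{\text{Anchoring}}
+\underbrace{\beta\|\Delta\Theta(t)\|^2}_{\text{Movement}}\Big),
\end{equation}
where $\lambda,\beta\ge0$ and $l^\star\eqdef\min_\Theta E(W\Theta)$. The \emph{energy} $\mathcal{L}\eqdef\mathcal{R}+l^\star$ has the same minimizers.

The main result of \citet[Theorem 2]{yang} states that \eqref{eq:regret} has a unique minimizer, and gives its increments in terms of a backward Riccati system. Its proof solves the control problem from every state at every time, although the statement concerns one path. This suggests a question: \emph{can the optimality of that path be read directly from its update rule?}

\subsection{Contributions}

We show that it can (Theorem~\ref{thm:main}). Let $\hat\Theta$ be the path in question, let $(P,S)$ solve the Riccati system, and put $g(t)=P(t)\hat\Theta(t)+S(t)$. The update that arrives at time $t$ and the update that leaves time $t$ can be rewritten, respectively, as
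\[
\lambda(\hat\Theta(t)-\Theta^\star)+\beta\Delta\hat\Theta(t-1)+g(t)=0
\qquad\text{and}\qquad
g(t)=-\beta\Delta\hat\Theta(t).
\]
Substituting the second equation into the first gives $\nabla_{\Theta(t)}\mathcal{R}=0$. At $t=T$, the terminal conditions take the place of the second equation. Since $\mathcal{R}$ is strictly convex, $\hat\Theta$ is its unique minimizer.

These two identities also give the optimal cost (Corollary~\ref{cor:cost}), so we recover the control-theoretic form of the result \citep[Theorem 5]{yang} as well. As a by-product, we show that the optimal path lies on a line segment and can be computed from one $p\times p$ linear system (Theorem~\ref{thm:line}).

\subsection*{Outline of Paper}

Section~\ref{s:alg} recalls the Riccati algorithm and introduces its straight-line form. Section~\ref{s:main} states the guarantees and compares our argument with the existing ones. All proofs are in Appendix~\ref{s:proofs}.

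\subsection{Related Work}

Theorem~\ref{thm:main} and Corollary~\ref{cor:cost} are due to \citet{yang}, who point out that their problem is a discrete-time linear quadratic control problem. There are three standard ways to solve such problems. They are dynamic programming \citep{basar}, completion of squares \citep{astrom}, and the costate or sweep method \citep{bryson,boyd}. The last can also be presented as block elimination in the optimality system \citep{skaf}.

Our proof is closest to the sweep method, from which we take the idea of looking at $P(t)\hat\Theta(t)+S(t)$, the classical costate. It also draws on \citet[Sections 3 and 4]{casgrain}. For a related regret functional, they derive the difference equation for critical points, obtain uniqueness from strict convexity, and observe that the gradient of the movement penalty acts as the costate. What we add is that, for \eqref{eq:regret}, the Riccati recursion is itself the statement that the costate equals $-\beta$ times the next increment. The theory that normally connects the two can therefore be left out.

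The regression in Theorem~\ref{thm:line} is least squares biased towards a combination of source hypotheses. This is a well-known estimator in hypothesis transfer learning; see \citet{kuzborskij}. We are not aware of an earlier identification of this estimator with the output of the regret-optimal algorithm for general $T$.

\subsection*{Notation}

Norms are Euclidean, $I$ is the $Np\times Np$ identity matrix, and $\bar N\eqdef\sum_i|\mathcal{D}_i|$. With $u^i_j\eqdef\phi(x^i_j)$, set
\[
A\eqdef\sum_{i=1}^N w_i\sum_{j=1}^{|\mathcal{D}_i|}u^i_ju^{i\top}_j,
\qquad
b\eqdef\sum_{i=1}^N w_i\sum_{j=1}^{|\mathcal{D}_i|}u^i_jy^i_j .
\]
Then $A$ is symmetric positive semi-definite and $\frac12\nabla E(\theta)=A\theta-b$.

\section{Algorithms}
\label{s:alg}

Algorithm~\ref{alg:riccati} is Algorithm~2 of \citet{yang}, written with the abbreviation
\[
M(t)\eqdef(\lambda+\beta)I+P(t).
\]
We treat $w$ and $\Theta^\star$ as arbitrary inputs, so the particular choices made there are included. The values $P(0)$ and $S(0)$ are needed only for the optimal cost.

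\begin{algorithm}[H]
\caption{Riccati Form \citep{yang}}
\label{alg:riccati}
\textbf{Require:} datasets $\mathcal{D}_1,\dots,\mathcal{D}_N$, and $\phi$, $w$, $\Theta^\star$, $T$, $\lambda$, $\beta$.
\begin{enumerate}
\item Set $P(T)=W^\top AW$ and $S(T)=-W^\top b$. For $t=T-1,\dots,0$, set
\begin{equation}
\label{eq:riccati}
P(t)=\beta I-\beta^2M(t+1)^{-1},\qquad
S(t)=\beta M(t+1)^{-1}\big(S(t+1)-\lambda\Theta^\star\big).
\end{equation}
\item Set $\hat\Theta(0)=\Theta^\star$. For $t=0,\dots,T-1$, take the step
\begin{equation}
\label{eq:update}
\Delta\hat\Theta(t)=-M(t+1)^{-1}\big[(\lambda I+P(t+1))\hat\Theta(t)-\lambda\Theta^\star+S(t+1)\big].
\end{equation}
\end{enumerate}
\textbf{Return:} the path $\hat\Theta^{0\cdots T}$.
\end{algorithm}

The next algorithm produces the same path without a matrix recursion. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}[H]
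\caption{Straight-Line Form}
\label{alg:line}
\textbf{Require:} the inputs of Algorithm~\ref{alg:riccati}.
\begin{enumerate}
\item If $\beta>0$, set $\tau_t=a_t/a_T$ for $0\le t\le T$, where
\[
a_0=0,\qquad a_1=1,\qquad a_{t+1}=(2+\lambda/\beta)a_t-a_{t-1}.
\]
If $\beta=0$, set $\tau_0=\dots=\tau_{T-1}=0$ and $\tau_T=1$.
\item Set $\rho=\lambda+\beta(1-\tau_{T-1})$ and $\bar\theta=W\Theta^\star$. Solve for $v\in\R^p$ in
\begin{equation}
\label{eq:v}
(\rho I_p+\|w\|^2A)\,v=b-A\bar\theta .
\end{equation}
\end{enumerate}
\textbf{Return:} the path $\vartheta(t)=\Theta^\star+\tau_tW^\top v$, for $0\le t\le T$.
\end{algorithm}

\section{Main Guarantees}
\label{s:main}

\subsection{Optimization Guarantees - Algorithm~\ref{alg:riccati}}

The following is our only standing hypothesis.

\begin{assumption}[Non-Degeneracy]
\label{as:nd}
The penalty weights satisfy $\lambda,\beta\ge0$ and $\lambda+\beta>0$.
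\end{assumption}

It cannot be dropped: if $\lambda=\beta=0$ and $T\ge2$, then $\mathcal{R}$ does not depend on $\Theta(1)$. The algorithm of \citet{yang} requires $\lambda,\beta>0$. Their theorem also assumes bounds on the features and labels, which we do not use.

\begin{theorem}[Regret-Optimality and Uniqueness]
\label{thm:main}
Under Assumption~\ref{as:nd}, every $M(t)$ is invertible, so Algorithm~\ref{alg:riccati} is well defined. The regret $\mathcal{R}$ has exactly one minimizer among paths starting at $\Theta^\star$. It is the path $\hat\Theta^{0\cdots T}$ whose increments are given by \eqref{eq:update}.
\end{theorem}

The minimal energy is determined by one further, scalar, recursion.

\begin{corollary}[Optimal Cost]
\label{cor:cost}
Let $r(T)=E(0)$ and, for $t=T-1,\dots,0$, let
\[
r(t)=r(t+1)+\lambda\|\Theta^\star\|^2-\big(S(t+1)-\lambda\Theta^\star\big)^\top M(t+1)^{-1}\big(S(t+1)-\lambda\Theta^\star\big).
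\]
Then $\min\mathcal{L}=\Theta^{\star\top}P(0)\Theta^\star+2S(0)^\top\Theta^\star+r(0)$.
\end{corollary}

\subsection{Discussion: What the Proof Leaves Out}

Like the standard proofs, ours checks that the matrices $M(t)$ are invertible. Beyond that, each standard proof establishes an intermediate statement that we avoid.

\paragraph{Dynamic Programming.}
This is the route of \citet{yang}. One invokes Bellman's principle and shows by backward induction that the value function is quadratic. Each step minimizes over the control, substitutes the minimizer back, and simplifies the resulting coefficients until they match \eqref{eq:riccati}.

\paragraph{Completion of Squares.}
One shows that the excess cost of an arbitrary path is a sum of squared deviations from the feedback rule. This requires a quadratic identity in the state and the control, valid for all values of both, which is then summed over time.

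\paragraph{Costates and Elimination.}
One adjoins multipliers for the dynamics and obtains a coupled forward-backward system. A backward induction shows that the multiplier is affine in the state, and matrix inversion identities bring the result into Riccati form.

\medskip
Our proof uses two linear identities along a single path, and each comes from one multiplication of \eqref{eq:update}. Stationarity at time $t$ follows from the updates adjacent to $t$, so the invertibility check is the only induction.

\subsection{Structural Guarantees - Algorithm~\ref{alg:line}}

At times $t<T$, the stationarity equations have scalar coefficients and do not involve the loss. This is why the optimal path is straight.

\begin{theorem}[The Regret-Optimal Algorithm is One Ridge Regression]
\label{thm:line}
Under Assumption~\ref{as:nd}, Algorithm~\ref{alg:line} is well defined, $\rho>0$, and the following hold.
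\begin{enumerate}
\item[(i)] \textbf{Exactness:} $\vartheta(t)=\hat\Theta(t)$ for $0\le t\le T$.
\item[(ii)] \textbf{Final Model:} the mixture at time $T$ is
\[
W\hat\Theta(T)=\argmin_{\theta\in\R^p}\Big\{E(\theta)+\frac{\rho}{\|w\|^2}\,\|\theta-\bar\theta\|^2\Big\}.
\]
\item[(iii)] \textbf{Complexity:} Algorithm~\ref{alg:line} computes the whole path from the features and labels in $\mathcal{O}(\bar Np^2+p^3+TNp)$ arithmetic operations.
\end{enumerate}
\end{theorem}

For comparison, \citet[Theorem 3]{yang} obtain the bound $\mathcal{O}(N^2p^3+T(Np)^{2.373})$ when $\bar N\le N^2$.

\section{Conclusion}

The regret-optimality theorem follows from two rearrangements of the update rule and strict convexity. The stationarity equations also show that $\lambda$, $\beta$ and $T$ affect the final model only through the single number $\rho$.

\section{Limitations and Future Work}

Our proof verifies a given recursion, and its brevity relies on the control being the increment of the state. We do not claim a new method for general linear quadratic problems. The statistical and adversarial bounds of \citet{yang} are separate results, which we have not treated. Theorem~\ref{thm:line}(ii) suggests studying them with the tools available for biased regularization.

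\begin{thebibliography}{9}

\bibitem[\AA str\"om(1970)]{astrom}
K.~J. \AA str\"om.
\emph{Introduction to Stochastic Control Theory}.
Academic Press, 1970.

\bibitem[Ba\c{s}ar and Olsder(1998)]{basar}
T.~Ba\c{s}ar and G.~J. Olsder.
\emph{Dynamic Noncooperative Game Theory}.
SIAM, second edition, 1998.

\bibitem[Boyd(2009)]{boyd}
S.~Boyd.
LQR via Lagrange multipliers.
EE363, Lecture 2, Stanford University, Winter 2008--09.

\bibitem[Bryson and Ho(1975)]{bryson}
A.~E. Bryson and Y.-C. Ho.
\emph{Applied Optimal Control}.
Hemisphere, 1975.

\bibitem[Casgrain and Kratsios(2021)]{casgrain}
P.~Casgrain and A.~Kratsios.
Optimizing optimizers: Regret-optimal gradient descent algorithms.
In \emph{Conference on Learning Theory}, 2021. arXiv:2101.00041.

\bibitem[Kuzborskij and Orabona(2017)]{kuzborskij}
I.~Kuzborskij and F.~Orabona.
Fast rates by transferring from auxiliary hypotheses.
\emph{Machine Learning}, 106, 2017. arXiv:1412.1619.

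\bibitem[Skaf(n.d.)]{skaf}
J.~Skaf.
Solving the LQR problem by block elimination.
Notes for EE363, Stanford University.
\url{https://web.stanford.edu/class/ee363/notes/riccati-derivation.pdf}.

\bibitem[Yang et~al.(2023)]{yang}
X.~Yang, A.~Kratsios, F.~Krach, M.~Grasselli, and A.~Lucchi.
Meta-optimization for transfer learning from mixtures of pre-trained kernel regressors.
arXiv:2309.04557, 2023. Theorem numbers refer to the version with this title. Also listed as \emph{Regret-optimal federated transfer learning for kernel regression with applications in American option pricing}.

\end{thebibliography}

\appendix

\section{Proofs and Technical Results}
\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The inverses exist.}
The matrix $P(T)=W^\top AW$ is symmetric positive semi-definite. If $P(t+1)$ is too, then $M(t+1)\succeq(\lambda+\beta)I$ is invertible, and $P(t)$ is symmetric with $P(t)\succeq\big(\beta-\frac{\beta^2}{\lambda+\beta}\big)I\succeq0$.

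\medskip\noindent
\textbf{The gradient vanishes.}
Differentiating \eqref{eq:regret} gives
\begin{equation}
\label{eq:grad}
\tfrac12\nabla_{\Theta(t)}\mathcal{R}
=\lambda(\Theta(t)-\Theta^\star)+\beta\Delta\Theta(t-1)+
\begin{cases}
-\beta\Delta\Theta(t), & 1\le t<T,\\
P(T)\Theta(T)+S(T), & t=T.
\end{cases}
\end{equation}
Put $g(t)\eqdef P(t)\hat\Theta(t)+S(t)$. Multiply \eqref{eq:update} at time $t-1$ by $M(t)=\beta I+(\lambda I+P(t))$. Since $\hat\Theta(t-1)+\Delta\hat\Theta(t-1)=\hat\Theta(t)$, this gives
\begin{equation}
\label{eq:arrive}
\lambda(\hat\Theta(t)-\Theta^\star)+\beta\Delta\hat\Theta(t-1)+g(t)=0,
\qquad 1\le t\le T.
\end{equation}
Next, multiply \eqref{eq:update} at time $t$ by $-\beta$, and write $\lambda I+P(t+1)=M(t+1)-\beta I$. For $0\le t<T$, this gives
\begin{equation}
\label{eq:leave}
-\beta\Delta\hat\Theta(t)
=\underbrace{\big(\beta I-\beta^2M(t+1)^{-1}\big)}_{P(t)}\hat\Theta(t)
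+\underbrace{\beta M(t+1)^{-1}\big(S(t+1)-\lambda\Theta^\star\big)}_{S(t)}
=g(t).
\end{equation}
Along $\hat\Theta$, the last term of \eqref{eq:grad} is therefore $g(t)$ in both cases. By \eqref{eq:arrive}, the gradient is zero.

\medskip\noindent
\textbf{The regret is strictly convex.}
The terminal loss is convex. With $\Theta(0)$ fixed, each of $\sum_t\|\Theta(t+1)-\Theta^\star\|^2$ and $\sum_t\|\Delta\Theta(t)\|^2$ is the squared norm of an injective affine function of the path, and so is strictly convex. At least one of them has a positive weight. Hence $\mathcal{R}$ is strictly convex, and its critical point $\hat\Theta^{0\cdots T}$ is its unique minimizer.
\end{proof}

\begin{remark}
The proof uses only that $\Theta(0)$ is fixed, and not that it equals $\Theta^\star$. Thus \eqref{eq:update} is optimal from any initial state and, after shortening the horizon, from any initial time. This is the feedback optimality that dynamic programming provides.
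\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Fix $0\le t<T$, and write $z=\hat\Theta(t)$, $z_+=\hat\Theta(t+1)$ and $s=S(t+1)-\lambda\Theta^\star$. By \eqref{eq:leave} at time $t$ and \eqref{eq:arrive} at time $t+1$,
\[
g(t)^\top z=g(t+1)^\top z_++\beta\|z_+-z\|^2+\lambda z_+^\top(z_+-\Theta^\star).
\]
Equation \eqref{eq:arrive} also says that $z_+=M(t+1)^{-1}(\beta z-s)$. Since $M(t+1)$ is symmetric, the recursions for $S$ and $r$ give
\begin{align*}
S(t)^\top z+r(t)
&=s^\top z_++\lambda\|\Theta^\star\|^2+r(t+1)\\
&=S(t+1)^\top z_++r(t+1)-\lambda\Theta^{\star\top}(z_+-\Theta^\star).
\end{align*}
Adding the two displays shows that the numbers $c(t)\eqdef(g(t)+S(t))^\top\hat\Theta(t)+r(t)$ satisfy
\[
c(t)=c(t+1)+\beta\|z_+-z\|^2+\lambda\|z_+-\Theta^\star\|^2 .
\]
The terminal conditions give $c(T)=E(W\hat\Theta(T))$. Summing over $t$ yields $c(0)=\mathcal{L}(\hat\Theta^{0\cdots T})$, which equals $\min\mathcal{L}$ by Theorem~\ref{thm:main}. Since $\hat\Theta(0)=\Theta^\star$, the number $c(0)$ is the stated expression.
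\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
If $\beta>0$, then $a_{t+1}-a_t=a_t-a_{t-1}+(\lambda/\beta)a_t$, so $(a_t)$ is strictly increasing by induction. In both cases of Algorithm~\ref{alg:line} we therefore have $\tau_0=0$, $\tau_{T-1}<\tau_T=1$, and
\begin{equation}
\label{eq:tau}
\lambda\tau_t+\beta(\tau_t-\tau_{t-1})-\beta(\tau_{t+1}-\tau_t)=0,\qquad 1\le t<T.
\end{equation}
In particular $\rho>0$, so \eqref{eq:v} has a unique solution.

(i) The path $\vartheta$ starts at $\Theta^\star$. Evaluate \eqref{eq:grad} along it. For $t<T$, the result is $W^\top v$ times the left side of \eqref{eq:tau}, which is zero. For $t=T$, the identity $WW^\top=\|w\|^2I_p$ gives $W\vartheta(T)=\bar\theta+\|w\|^2v$, so the result is
\[
W^\top\big[\rho v+A(\bar\theta+\|w\|^2v)-b\big].
\]
The bracket is zero by \eqref{eq:v}. A strictly convex function has at most one critical point, so $\vartheta=\hat\Theta$.

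(ii) The same bracket is half the gradient of the strictly convex objective in (ii), evaluated at $\theta=\bar\theta+\|w\|^2v=W\hat\Theta(T)$.

(iii) Forming $A$ and $b$ takes $\mathcal{O}(\bar Np^2)$ operations, and solving \eqref{eq:v} takes $\mathcal{O}(p^3)$. Computing $\bar\theta$, $\|w\|^2$, the numbers $\tau_t$ and the vectors $\vartheta(t)$, whose blocks are $\theta_i^\star+\tau_tw_iv$, takes $\mathcal{O}(TNp)$.
\end{proof}

\end{document}
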